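# A SHORT PROOF OF CLINE'S THEOREM ON OPTIMAL KERNEL ESTIMATION OF DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cline (1990) found the exact asymptotic form of the smallest mean integrated squared error of a kernel density estimator, for densities whose characteristic function behaves at infinity like an absolutely convergent Fourier series times a regularly varying function of index less than $-1/2$. We derive this result from a finite geometric sum, the Riemann–Lebesgue lemma and dominated convergence. The limit distribution on which the original proof is built is not needed. The accompanying results for a fixed kernel shape are also proved, under the original hypotheses. Two equality cases in the original statements are corrected. In particular, a fixed shape can be fully efficient exactly when the Fourier series has constant modulus, and this can happen for a series with infinitely many terms.

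*Key words and phrases:* Kernel density estimation, asymptotic efficiency, regular variation, Riemann–Lebesgue lemma.

## 1. Introduction and theorem statements

Given independent observations $X_1,\dots,X_n$ with density $f$, and a real square integrable kernel $\kappa_n$, put

$$\hat f_n(x)=\frac1n\sum_{j=1}^n\kappa_n(x-X_j),\qquad \operatorname{MISE}(\hat f_n)=E\int_{-\infty}^\infty(\hat f_n(x)-f(x))^2dx .$$

Let $J_n$ be the infimum of the MISE over $\kappa_n$. Restricting to kernels with integral one does not change $J_n$, since these are dense in $L^2$. The problem is to find the size of $J_n$, and the loss incurred when every $\kappa_n$ must be a rescaling of one function $\kappa$.

Write $\phi$ for the characteristic function of $f$, and $\phi_0=|\phi|^2$. Watson and Leadbetter (1963), using Fourier methods like those of Parzen (1958), treated the case $\phi_0(t)\sim Ct^{-\rho}$, $\rho>1$. There a suitable $\kappa$ loses nothing asymptotically. A density with several jumps typically has an oscillating $\phi_0$, and to cover such densities Cline (1990) introduced the following class. Throughout, $\rho>1$.

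DEFINITION 1. The class $\mathscr F_{\rho/2}$ consists of the densities for which

$$\phi(t)/\zeta(t)-\chi(t)\to0\qquad(t\to\infty)$$

with some $\zeta$ and $\chi$ as follows. The function $\zeta$ is positive and nonincreasing on $[0,\infty)$, and $\zeta(yt)/\zeta(t)\to y^{-\rho/2}$ as $t\to\infty$, for each $y>0$. The function $\chi(t)=\sum_x g(x)e^{ixt}$ is a sum over countably many real $x$, with complex coefficients and $0<\sum_x|g(x)|<\infty$.

We normalize the two factors by setting

$$G=\sum_x|g(x)|^2,\qquad z=G\zeta^2,\qquad p=|\chi|^2/G,$$

and let $a_n$ be any positive sequence with

$$nz(a_n)\to1. \tag{1.1}$$

The main theorem is the following. The three statements in this section are numbered as in Cline (1990).

PROPOSITION 1.1. *Let $f\in\mathscr F_{\rho/2}$, $\rho>1$, and assume* (1.1). *The limit*

$$\lambda=\lim_{a\to\infty}\int_0^1p(as)^{1/\rho}ds$$

*exists and is at most* 1, *and*

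$$\lim_{n\to\infty}\frac n{a_n}J_n=\frac\lambda{2\pi}\int_{-\infty}^\infty\frac{dt}{1+|t|^\rho}. \tag{1.2}$$

*Moreover, $\lambda=1$ if and only if $|\chi|$ is constant. For finitely supported $g$, this holds if and only if the support is a single point.*

Cline states the single point criterion for every $g$. In that generality it is false, as Subsection 2.2 shows.

For a fixed shape, the class of kernels is the following.

DEFINITION 2. The class $\mathscr K_{\rho/2}$ consists of the bounded, symmetric, square integrable kernels $\kappa$ whose Fourier transform $\psi$ makes $|t|^{-\rho/2}(1-\psi(t))$ bounded. For such $\kappa$, put

$$V(\kappa)=\frac1\pi\int_0^\infty\psi^2(t)\,dt,\qquad B_\rho(\kappa)=\frac1\pi\int_0^\infty t^{-\rho}(1-\psi(t))^2dt .$$

Both numbers are finite and positive. For $c>0$, let $M_{n,\kappa,c}$ be the MISE of the kernel $\kappa_n(x)=ca_n\kappa(ca_nx)$.

PROPOSITION 1.2. *Let $f\in\mathscr F_{\rho/2}$ and $\kappa\in\mathscr K_{\rho/2}$, $\rho>1$, and assume* (1.1). *Uniformly for $c$ in compact subsets of $(0,\infty)$,*

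$$\lim_{n\to\infty}\frac n{a_n}M_{n,\kappa,c}=cV(\kappa)+c^{1-\rho}B_\rho(\kappa). \tag{1.3}$$

*The least value of the right side over $\kappa$ and $c$ is $(2\pi)^{-1}\int_{-\infty}^\infty(1+|t|^\rho)^{-1}dt$. It is attained exactly when $\psi(t)=(1+|ct|^\rho)^{-1}$ almost everywhere.*

Cline lists only the minimizing pair with $c=1$. The other pairs are rescalings of it and give the same estimator.

COROLLARY 1.1. *Under the hypotheses of Proposition* 1.2, *let $h_n^0$ minimize the MISE of the kernel $\kappa(x/h)/h$ over $h>0$, and let $M^0_{n,\kappa}$ be the minimum. With $c^0=[(\rho-1)B_\rho(\kappa)/V(\kappa)]^{1/\rho}$,*

$$c^0a_nh_n^0\to1,\qquad \frac n{a_n}M^0_{n,\kappa}\to\frac{\rho c^0V(\kappa)}{\rho-1}.$$

Together these results give $\lim J_n/M^0_{n,\kappa}\le\lambda$ for every $\kappa\in\mathscr K_{\rho/2}$, with equality for the best shape.

Section 2 compares our argument with earlier work and gives the counterexample. Section 3 derives the exact formula for the MISE and proves two elementary lemmas. Section 4 proves the three statements above.

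## 2. Comments and examples

### 2.1 *Relation to earlier proofs*

The only earlier proof of Proposition 1.1 that we know of is Cline's. It evaluates $p$ at a random point $aU$ and obtains a limit law $H$ for $p(aU)$ from the moment problem and the Fréchet–Shohat theorem. Convergence to $H$ is then transferred to the rescaled $\phi_0$, along with uniform integrability. Since the integral for $J_n$ contains no random point, one is created by averaging over dilations in $[1,1+\varepsilon]$. Upper and lower limits are then treated separately as $\varepsilon\to0$. His proof of Proposition 1.2 also passes through $H$.

We use none of these steps. Dominated convergence reduces (1.2) to the study of

$$\int_0^\infty\frac{p(at)}{p(at)+t^\rho}\,dt\qquad(a\to\infty).$$

The geometric sum (4.3) writes the integrand as a sum of polynomials in $p(at)$ times fixed functions of $t$, with a remainder bounded independently of $a$. The Riemann–Lebesgue lemma handles each term. The same sum proves that $\lambda$ exists and identifies the limit.

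The remaining ingredients are known, and we prove them for completeness. The formulas for the MISE are those of Watson and Leadbetter (1963). Lemma 3.1(ii) is a case of Potter's bounds (Bingham *et al.* (1987), Theorem 1.5.6), and Lemma 3.2 is a version of Fejér's lemma (Zygmund (1959), Chapter II). Cline uses forms of both, and he also applies the latter to powers of $|\chi|^2$. We keep his subsequence argument for Corollary 1.1, adding the exclusion of the limits $0$ and $\infty$, which local uniformity does not cover.

Limits of integrals with one slow and one almost periodic fast variable are studied in much greater generality in homogenization theory (Nguetseng (2003), Ambrosio and Frid (2009)). Approximation by sums of products is a standard device there. Here the approximation is explicit, so none of that theory is required.

### 2.2 *Full efficiency with infinitely many jumps*

Multiplying a Fourier transform by a Blaschke product preserves its modulus, a fact familiar from phase retrieval (Akutowicz (1956)). We apply this to the exponential density. Let

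$$b(t)=\frac{1+3e^{it}}{3+e^{it}}=\sum_{k\ge0}\beta_ke^{ikt},\qquad \beta_0=\frac13,\quad \beta_k=\frac89\Bigl(-\frac13\Bigr)^{k-1}\quad(k\ge1).$$

Then $|b(t)|=1$ and $b(0)=1$. Define

$$f(x)=\sum_{k\ge0}\beta_k\,e^{-(x-k)}1_{[k,\infty)}(x).$$

This function has integral $b(0)=1$ and vanishes for $x<0$. For $m\le x<m+1$, $m=0,1,\dots$,

$$e^xf(x)=\frac13+\frac{8e}9\cdot\frac{1-(-e/3)^m}{1+e/3}>0,$$

because $e<3$. So $f$ is a density, and $\phi(t)=b(t)/(1-it)$.

Definition 1 holds with $\rho=2$, $\zeta(t)=(1+t)^{-1}$ and $\chi=ib$. Here $G=\sum\beta_k^2=1$ and $p\equiv1$, so $\lambda=1$. Yet $g(k)=i\beta_k\ne0$ for every $k\ge0$. The step that fails in Cline (1990) is the last one in the proof of his Lemma 3.3: the series for $|\chi|^2$ can have a single term although the series for $\chi$ does not.

Any such example needs $g$ to have unbounded support. If the support is bounded, then $\chi$ is entire of exponential type. If also $|\chi|$ is constant on the real line, then $\chi(w)\overline{\chi(\bar w)}$ is a nonzero constant, so $\chi$ has no zeros. By Hadamard's factorization theorem, a zero-free entire function of exponential type has the form $Ce^{\alpha w}$. Constant modulus makes $\alpha$ imaginary, and so $g$ is supported at one point.

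## 3. Preliminary results

Assume from now on that $f\in\mathscr F_{\rho/2}$, and fix $0<\varepsilon<\min(1,\rho-1)$. Put $K=(\sum|g(x)|)^2/G$, so that $K\ge1$ and $0\le p\le K$.

LEMMA 3.1. (i) *For each $t>0$, $\ \phi_0(at)/z(a)-t^{-\rho}p(at)\to0$ as $a\to\infty$.*

(ii) *There are constants $C$ and $T$ such that $\phi_0(at)/z(a)\le Ct^{-\rho}\max(t^\varepsilon,t^{-\varepsilon})$ for all $t>0$ and $a\ge T$.*

PROOF. Since $\chi$ is bounded, Definition 1 gives $\phi_0(s)/z(s)-p(s)\to0$ as $s\to\infty$. Together with $z(at)/z(a)\to t^{-\rho}$, this proves (i).

Choose $T>0$ so that $\phi_0(s)\le(K+1)z(s)$ and $2^{\rho-\varepsilon}\le z(s)/z(2s)\le2^{\rho+\varepsilon}$ for $s\ge T$. Repeated doubling and the monotonicity of $z$ give

$$\Bigl(\frac{s'}{2s}\Bigr)^{\rho-\varepsilon}\le\frac{z(s)}{z(s')}\le\Bigl(\frac{2s'}s\Bigr)^{\rho+\varepsilon}\qquad(T\le s\le s').$$

As $\phi_0\le1$, there is a constant $C'$ with $\phi_0(at)\le C'z(\max(at,T))$ for all $a,t>0$. For $t\ge1$, use the left inequality with $(s,s')=(a,at)$. For $t<1$, use the right inequality with $(s,s')=(\max(at,T),a)$. □

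The absolutely convergent series $P(t)=\sum_xP_xe^{ixt}$, with real frequencies $x$, are closed under sums, products and conjugation. Write $\langle P\rangle=P_0$ for the constant term. Multiplying out gives $\langle|P|^2\rangle=\sum_x|P_x|^2$. In particular, $\langle p\rangle=1$.

LEMMA 3.2. *For every such $P$ and every $w\in L^1(0,\infty)$,*

$$\lim_{a\to\infty}\int_0^\infty w(t)P(at)\,dt=\langle P\rangle\int_0^\infty w(t)\,dt .$$

PROOF. The integral is $\sum_xP_x\int_0^\infty w(t)e^{iaxt}dt$, whose terms are dominated by $|P_x|\,\|w\|_1$. Each term with $x\ne0$ tends to zero by the Riemann–Lebesgue lemma. □

We next recall the exact risk. Lemma 3.1(ii) shows that $\phi_0$ is integrable, so $f\in L^2$. If $\kappa_n$ has transform $\psi_n$, then $\hat f_n$ has transform $\psi_n(t)\,n^{-1}\sum_je^{itX_j}$. The average here has mean $\phi(t)$ and variance $(1-\phi_0(t))/n$. By Plancherel's theorem,

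$$n\operatorname{MISE}(\hat f_n)=\frac1\pi\int_0^\infty\bigl\{(1-\phi_0)|\psi_n|^2+n\phi_0|1-\psi_n|^2\bigr\}\,dt. \tag{3.1}$$

For $u,v\ge0$ with $u+v>0$, and complex $\xi$,

$$v|\xi|^2+u|1-\xi|^2=\frac{uv}{u+v}+(u+v)\Bigl|\xi-\frac u{u+v}\Bigr|^2. \tag{3.2}$$

Hence (3.1) is minimized by $\psi_n=n\phi_0/(1+(n-1)\phi_0)$, which is real, even and square integrable. Rescaling by $a_n$,

$$\frac n{a_n}J_n=\frac1\pi\int_0^\infty\frac{u_nv_n}{u_n+v_n}\,dt,\qquad u_n(t)=n\phi_0(a_nt),\quad v_n(t)=1-\phi_0(a_nt). \tag{3.3}$$

Condition (1.1) forces $a_n\to\infty$. So Lemma 3.1 gives, for each $t>0$,

$$u_n(t)-t^{-\rho}p(a_nt)\to0,\qquad v_n(t)\to1, \tag{3.4}$$

and, for all large $n$,

$$u_n(t)\le2Ct^{-\rho}\max(t^\varepsilon,t^{-\varepsilon})\qquad(t>0). \tag{3.5}$$

## 4. Principal results

We treat a fixed shape first. The proof of Proposition 1.1, which comes last, depends only on Section 3. Put $I=\int_0^\infty(1+t^\rho)^{-1}dt$.

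PROOF OF PROPOSITION 1.2. Let $L_n(c)=nM_{n,\kappa,c}/a_n$, and let $L(c)$ be the right side of (1.3). By (3.1),

$$L_n(c)=c\,\tilde V(ca_n)+c\,nz(ca_n)\,\tilde B(ca_n), \tag{4.1}$$

where

$$\tilde V(a)=\frac1\pi\int_0^\infty\psi^2(t)(1-\phi_0(at))\,dt,\qquad \tilde B(a)=\frac1\pi\int_0^\infty(1-\psi(t))^2\,\frac{\phi_0(at)}{z(a)}\,dt .$$

Dominated convergence gives $\tilde V(a)\to V(\kappa)$ as $a\to\infty$.

Let $w(t)=t^{-\rho}(1-\psi(t))^2$. The function $w(t)\max(t^\varepsilon,t^{-\varepsilon})$ is integrable, being $O(t^{-\varepsilon})$ on $(0,1)$ and at most $2t^{\varepsilon-\rho}+2\psi^2(t)$ on $[1,\infty)$. By Lemma 3.1 and dominated convergence, followed by Lemma 3.2,

$$\tilde B(a)=\frac1\pi\int_0^\infty w(t)p(at)\,dt+o(1)\to B_\rho(\kappa).$$

Finally, $nz(ca_n)\to c^{-\rho}$. This convergence is locally uniform, because the functions are monotone in $c$ and the limit is continuous. So (4.1) gives (1.3).

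A change of variable and (3.2), with $u=t^{-\rho}$ and $v=1$, give

$$\pi L(c)=\int_0^\infty\bigl\{\psi^2(t/c)+t^{-\rho}(1-\psi(t/c))^2\bigr\}dt=I+\int_0^\infty(1+t^{-\rho})\Bigl(\psi(t/c)-\frac1{1+t^\rho}\Bigr)^2dt .$$

Thus $L(c)\ge I/\pi$, with equality exactly when $\psi(t)=(1+|ct|^\rho)^{-1}$ almost everywhere. This $\psi$ is even, lies in $L^1\cap L^2$, and has $|t|^{-\rho/2}(1-\psi(t))$ bounded. It is therefore the transform of a member of $\mathscr K_{\rho/2}$. □

PROOF OF COROLLARY 1.1. The unique minimizer of $L$ is $c^0$, and $L(c^0)=\rho c^0V(\kappa)/(\rho-1)$. Put $c_n=1/(a_nh_n^0)$, so that $L_n(c_n)\le L_n(c^0)\to L(c^0)$. Pass to any subsequence along which $c_n\to c\in[0,\infty]$.

If $c=\infty$, the first term of (4.1) tends to infinity, which is impossible.

If $c=0$, fix $0<\delta<1$. By (3.1),

$$\pi L_n(c_n)\ge\int_\delta^1(1-\psi(t/c_n))^2u_n(t)\,dt\ge\int_\delta^1u_n(t)\,dt-2\int_\delta^1\psi(t/c_n)u_n(t)\,dt .$$

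The $u_n$ are uniformly bounded on $[\delta,1]$ by (3.5), and $\psi(\cdot/c_n)\to0$ in $L^2$. So the last integral tends to zero, while $\int_\delta^1u_n\to\int_\delta^1t^{-\rho}dt$ by (3.4) and Lemma 3.2. For small $\delta$ this exceeds $\pi L(c^0)$, which is again impossible.

Hence $0<c<\infty$, and local uniformity gives $L(c)=\lim L_n(c_n)\le L(c^0)$. So $c=c^0$. It follows that $c_n\to c^0$ and $L_n(c_n)\to L(c^0)$ along the whole sequence. □

PROOF OF PROPOSITION 1.1. Define

$$A(a)=\int_0^\infty\frac{p(at)}{p(at)+t^\rho}\,dt,\qquad A^*(a)=\int_0^1\!\!\int_0^\infty\frac{p(as)}{p(as)+t^\rho}\,dt\,ds=I\int_0^1p(as)^{1/\rho}ds,$$

where the last equality comes from rescaling $t$.

The function $uv/(u+v)$ is at most $\min(u,v)$, and both its partial derivatives lie in $[0,1]$. Its value at $(t^{-\rho}p(a_nt),1)$ is the integrand of $A(a_n)$. By (3.4), the difference between this integrand and the one in (3.3) tends to zero pointwise. Both are at most 1, and by (3.5) both are $O(t^{\varepsilon-\rho})$ on $[1,\infty)$, uniformly for large $n$. Dominated convergence gives

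$$\frac n{a_n}J_n=\frac1\pi A(a_n)+o(1). \tag{4.2}$$

For $0\le y\le K$, $t>0$ and $N\ge1$, summing a geometric progression gives

$$\frac y{y+t^\rho}=\sum_{j=1}^N\frac{y(K-y)^{j-1}}{(K+t^\rho)^j}+\frac y{y+t^\rho}\Bigl(\frac{K-y}{K+t^\rho}\Bigr)^N. \tag{4.3}$$

Whatever the value of $y$, the last term lies between $0$ and $(1+t^\rho/K)^{-N}$. By dominated convergence,

$$\delta_N=\int_0^\infty(1+t^\rho/K)^{-N}dt\to0\qquad(N\to\infty).$$

Insert (4.3) into $A(a)$ with $y=p(at)$, and into $A^*(a)$ with $y=p(as)$. Apply Lemma 3.2 to $P=p(K-p)^{j-1}$, taking $w(t)=(K+t^\rho)^{-j}$ for $A$ and $w=1_{(0,1)}$ for $A^*$. In both cases the contribution of the finite sum tends, as $a\to\infty$, to the same number

$$S_N=\sum_{j=1}^N\bigl\langle p(K-p)^{j-1}\bigr\rangle\int_0^\infty\frac{dt}{(K+t^\rho)^j}.$$

So the upper and lower limits of both $A$ and $A^*$ lie in $[S_N,S_N+\delta_N]$, for every $N$. Hence $A$ and $A^*$ converge to a common finite limit. The convergence of $A^*$ says that $\lambda$ exists and that this limit is $I\lambda$. Now (4.2) gives (1.2).

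It remains to compare $\lambda$ with 1. On $(0,K]$ the second derivative of $y^{1/\rho}$ is at most $-2\gamma$, where $\gamma=(\rho-1)K^{1/\rho-2}/(2\rho^2)>0$. Therefore

$$y^{1/\rho}\le1+(y-1)/\rho-\gamma(y-1)^2\qquad(0\le y\le K).$$

Put $y=p(as)$, integrate over $0<s<1$ and apply Lemma 3.2. Since $\langle p\rangle=1$,

$$\lambda\le1-\gamma\bigl\langle(p-1)^2\bigr\rangle=1-\gamma\sum_{x\ne0}|p_x|^2, \tag{4.4}$$

where the $p_x$ are the coefficients of $p$. If $|\chi|$ is not constant, the sum is positive and $\lambda<1$. If $|\chi|$ is constant, then $p\equiv\langle p\rangle=1$ and $\lambda=1$.

In particular, $\lambda=1$ when $g$ is supported at one point. If the support is finite, with extreme points $x_-<x_+$, then $p_{x_+-x_-}=g(x_+)\overline{g(x_-)}/G\ne0$, and (4.4) gives $\lambda<1$. □
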